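\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\vect}{\mathrm{vec}\,}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\M}{\mathcal M}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Df}{\mathsf D}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotic Normality in Tensor Regression\\ with Sample Size Proportional to the Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear tensor regression represents a coefficient array by a rank-$R$ decomposition with $k$ free parameters. Zhou, Li and Zhu proved that its maximum likelihood estimate is consistent and asymptotically normal when $k$ is fixed and the sample size $n$ diverges. We prove asymptotic normality as soon as $n$ exceeds a constant multiple of $k$, which is the smallest possible order. The result holds for Gaussian covariates with any well-conditioned covariance, for normal, binary and Poisson responses, and for all smooth functionals of the factor matrices. The parameter space is not required to be compact. The center and the variance of the limit are determined by six scalar equations, and they differ in general from the true value and the inverse Fisher information. For rank one we obtain the variance inflation explicitly.
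\end{abstract}

\section{Introduction}

An imaging study typically records an array with millions of entries for each of a few hundred subjects. Zhou, Li and Zhu (2013) made regression on such arrays feasible by giving the coefficient array a rank-$R$ CANDECOMP/PARAFAC (CP) decomposition. For a $p_1\times\cdots\times p_D$ array this leaves $k\approx R\sum_dp_d$ free parameters. Their Theorems 1 and 2 state that the maximum likelihood estimate (MLE) is consistent and asymptotically normal when $k$ is fixed. They assume a compact parameter space in the normal and Poisson models, and they leave diverging dimensions open. In their own examples $k$ is of the same order as the sample size $n$. It is therefore natural to ask for the distribution of the MLE when $k/n$ does not tend to zero.

Three lines of later work bear on this question. The first gives error bounds in growing dimension (Suzuki, 2015; Chen, Raskutti and Yuan, 2019; Han, Willett and Zhang, 2022). Such bounds do not determine a distribution. The second gives normal limits for low rank tensor estimates in linear models (Xia, Zhang and Zhou, 2022; Wen, Sun and Zhang, 2023; Ma and Xia, 2024; Xu, Chen and Han, 2025). These are the closest results on tensors. To our knowledge they all work in regimes where $n/k\to\infty$, so that the variance is that of the model linearized at the truth. The third line lets the dimension of a vector covariate be proportional to $n$. For convex problems it gives the limiting error and the distribution of coordinates (Thrampoulidis, Oymak and Hassibi, 2015; Sur and Cand\`es, 2019; Zhao, Sur and Cand\`es, 2022). Louart (2026) obtains a central limit theorem for all nondegenerate linear functionals, under strong convexity. Vilucchio et al.\ (2025) and Montanari and Saeed (2026) treat nonconvex losses, and obtain laws of large numbers. None of these covers a rank constraint.

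In this article we find the limiting distribution of the tensor MLE under the sample size condition $n\ge Ck$, for Gaussian covariates. The order cannot be improved, since the information matrix of fewer than $k$ observations is singular. In this regime the estimate stays at a distance of constant order from the truth. The curvature of the set of rank-$R$ arrays then contributes to both bias and variance, and linearization at the truth no longer gives the answer.

We make two contributions. For tensor regression, we prove a central limit theorem for every smooth functional of the global MLE, with formulas for its center and variance. It covers functionals aligned with the signal, covariances with no Kronecker structure, and the unbounded variance function of the Poisson model. On the side of method, we show that the critical point of the nonconvex likelihood, after a small perturbation, has almost the same law as that of the auxiliary problem of Gordon (1988). The approximation is in total variation, so it retains fluctuations of order $n^{-1/2}$. The auxiliary process is Gordon's, and our comparison is a localized Gaussian form of the mean value theorem of \'Asgeirsson (1937). Other recent uses of Gordon's process without convexity are in arXiv:2612.20275, for training dynamics, and arXiv:2612.20278, for optimal values.

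Section 2 describes the model and Section 3 the estimate. Section 4 contains the main results. Section 5 works out rank one, and Section 6 discusses limitations. All proofs are in the Appendix.

\section{Model}

\subsection{Preliminaries}

For matrices $B_d\in\RR^{p_d\times R}$, let $\llbracket B_1,\ldots,B_D\rrbracket$ be the sum over $j\le R$ of the outer products of their $j$th columns. The norm $\|\cdot\|$ is Euclidean for vectors and arrays. The $j$th derivative of a map is written $\Df^j$ and is measured in the multilinear operator norm. The order $D\ge2$, the rank $R\ge 1$ and a number $K\ge1$ are fixed. Everything else may vary with $n$, and limits are taken as $n\to\infty$. The positive constants $c,C,\delta_0,\delta_1,\eps_0$ depend only on $(D,R,K)$. For a bounded sequence $\sigma_n^2$, we write $W_n\approx\Nor(0,\sigma_n^2)$ if
\[
\E\exp(i\omega W_n)-\exp(-\omega^2\sigma_n^2/2)\to0\qquad\text{for every real }\omega .
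\]
When $\sigma_n^2$ is bounded away from zero, this says that $W_n/\sigma_n\to\Nor(0,1)$ in distribution.

\subsection{Tensor Regression Model}

We observe $n$ independent copies of $(Y,\mathcal X)$, with $\mathcal X\in\RR^{p_1\times\cdots\times p_D}$. Given $\mathcal X$, the response has density $\exp\{y\eta-b(\eta)\}$ with respect to a base measure, where
\[
\eta=\ip{B_0}{\mathcal X},\qquad B_0=\llbracket B_{01},\ldots,B_{0D}\rrbracket .
\]
The function $b(\eta)$ is $\eta^2/2$, $\log(1+\exp\eta)$ or $\exp\eta$. These give the normal, binary and Poisson models. As in the theory of Zhou et al.\ (2013), there is no intercept or vector covariate. We assume throughout:

\medskip
\noindent\textbf{Condition A.} $\vect\mathcal X\sim\Nor(0,\Sigma)$. Each $B_{0d}$ has full column rank. The eigenvalues of $\Sigma$ and the singular values of every $B_{0d}$ lie in $[1/K,K]$.

\medskip
\noindent\textit{Remark 1:} Invertible linear maps applied along the modes preserve rank. It is enough that Condition A hold after such a transformation.

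\medskip
We work in whitened coordinates $\beta=\Sigma^{1/2}\vect B\in\RR^p$, where $p=\prod_dp_d$. Let $\M$ be the image of the arrays of rank at most $R$, and let $\beta_0$ be the image of $B_0$. Put
\[
\gamma=\|\beta_0\|,\qquad e=\beta_0/\gamma,\qquad P=I_p-ee\tr,\qquad
\|v\|_*=\sup\{\ip v\beta:\beta\in\M,\ \|\beta\|\le1\}.
\]
Condition A gives $c\le\gamma\le C$. The whitened design $X$ is an $n\times p$ standard Gaussian matrix.

We parameterize the factors by their deviations $\theta=(\Delta_1,\ldots,\Delta_D)$ from the truth:
\[
\beta(\theta)=\Sigma^{1/2}\vect\llbracket B_{01}+\Delta_1,\ldots,B_{0D}+\Delta_D\rrbracket .
\]
To remove the indeterminacy of the factors, we require $\mathrm{diag}(B_{0d}^+\Delta_d)=0$ for $d<D$ if $D\ge3$, and $B_{01}^+\Delta_1=0$ if $D=2$. Here $^+$ denotes the pseudoinverse. Then $\theta$ ranges over a Euclidean space of dimension
\[
k=R\Big(\sum_dp_d-D+1\Big)\quad(D\ge3),\qquad k=R(p_1+p_2-R)\quad(D=2).
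\]
We set $\eps=\sqrt{k/n}$.

\section{Estimation}

Let $L(\eta)=\sum_{i=1}^n\{b(\eta_i)-y_i\eta_i\}$. The MLE $\hat\beta=\Sigma^{1/2}\vect\hat B$ minimizes $L(X\beta)$ over all of $\M$. The array $\hat B$ does not depend on knowing $\Sigma$. Its existence has to be proved, because $\M$ is unbounded and in general not closed; see Zhou, Wong and He (2020). We write $\ell(\theta)=-L(X\beta(\theta))$ for the log-likelihood.

The limit theory is expressed through the unsupervised counterpart of the MLE,
\[
\Pi(v)=\mathop{\rm argmin}_{\beta\in\M}\|v-\beta\| .
\]
When $\Sigma=I_p$, this is the best rank-$R$ approximation of the array $v$.

\section{Theory}

\subsection{Score and Information}

Let $J=\Df\beta(0)$ and $S\sim\Nor(0,1)$. Put $i_0=\E b''(\gamma S)$ and $i_2=\E S^2b''(\gamma S)$, both of which lie in $[c,C]$. The score at the truth and the information per observation are
\[
\nabla\ell(0)=J\tr X\tr\{y-b'(X\beta_0)\},\qquad \mathcal I=J\tr(i_0P+i_2ee\tr)J .
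\]
Since $\M$ is a cone, $e$ belongs to the range of $J$.

\subsection{Identifiability}

We need a form of identifiability whose constants do not depend on the dimensions.

\begin{lemma}\label{lem:chart}
\begin{enumerate}
\item On a ball $\|\theta\|\le\delta_0\le1/(2K)$, all derivatives of $\beta(\cdot)$ are bounded by $C$, and $\|\beta(\theta)-\beta(\theta')\|\ge c\|\theta-\theta'\|$. The image of this ball contains every $\beta\in\M$ with $\|\beta-\beta_0\|\le c$.
\item If $\|v-\beta_0\|_*<c$, then $\Pi(v)=\beta(\theta(v))$ exists and is unique. The map $\theta(v)$ is smooth, $\Df\theta(\beta_0)=J^+$, and
\[
\|\theta(v)\|\le C\|v-\beta_0\|_*,\qquad
\|\Df^j\theta(v)[v_1,\ldots,v_j]\|\le C\prod_{l=1}^j\|v_l\|_*\quad(1\le j\le6).
\]
\end{enumerate}
\end{lemma}

\subsection{Asymptotics}

We first define the constants of the limit. Let $S$ and $V$ be independent standard normal variables. Given $(S,V)$, let $Y$ follow the model with $\eta=\gamma S$. Let $h\sim\Nor(0,P)$. So that $\Pi$ is defined below, we reset $h$ to zero when $\|h\|_*>\delta_1\sqrt n$, for a small constant $\delta_1$. This event has probability at most $\exp(-cn)$.

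Given six numbers $(\alpha,a,r,\lambda,\tau,\nu)$ with $\lambda\ge0$, define $\beta^*$, $\theta^*$ and $U$ by
\begin{equation}\label{eq:star}
\beta^*=\beta(\theta^*)=\Pi\big(\alpha e+\tau h/\sqrt n\big),\qquad U=b'(aS+rV-\lambda U)-Y .
\end{equation}
The second equation has a unique solution because $b'$ is increasing. Put
\begin{align*}
q_1&=\ip e{\beta^*}-a,&q_2&=\|P\beta^*\|^2-r^2,&q_3&=\ip h{\beta^*}/\sqrt n-\lambda\nu,\\
q_4&=\tau SU-(a-\alpha)\nu,&q_5&=\tau VU-r\nu,&q_6&=U^2-\nu^2 .
\end{align*}
The six numbers are determined by
\begin{equation}\label{eq:system}
\E q_1=\cdots=\E q_6=0 .
\end{equation}
If $\Pi$ is replaced by a linear projection, these are equations of the type found by Sur and Cand\`es (2019). Fixed point equations with a nonseparable map in the place of $\Pi$ also occur in message passing (Berthier, Montanari and Nguyen, 2020).

\begin{proposition}\label{prop:system}
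Let $\log^2n\le k\le\eps_0^2n$, with $n$ large. There is a ball $\mathcal B$ of constant radius about
$x^0=(0,0,i_0^{-1/2},i_0^{-1},i_0^{-1/2},i_0^{1/2})$
such that \eqref{eq:system} has exactly one solution with
\begin{equation}\label{eq:scale}
x=\Big(\frac{\alpha-\gamma}\eps,\ \frac{a-\gamma}\eps,\ \frac r\eps,\ \frac\lambda{\eps^2},\ \tau,\ \nu\Big)\in\mathcal B .
\end{equation}
This solution $x^*$ satisfies $\|x^*-x^0\|\le C(\eps+1/k)$. At the solution, the Jacobian $A$ of $(\E q_j)_{j\le6}$ with respect to $(\alpha,a,r,\lambda,\tau,\nu)$ is nonsingular.
\end{proposition}

\begin{theorem}[Existence and Consistency]\label{thm:cons}
Let $k\le\eps_0^2n$. In each of the three models, with probability tending to one, the MLE exists, is unique, and equals $\beta(\hat\theta)$ with $\|\hat\theta\|\le\delta_0$. Moreover $\|\hat\theta\|=O_P(\eps)$. If $k\ge\log^2n$, then $c\eps\le\|\hat B-B_0\|\le C\eps$ with probability tending to one. Hence the MLE is consistent if and only if $k/n\to0$.
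\end{theorem}

We set $\hat\theta=0$ on the exceptional event. The proof of normality rests on the following comparison, which involves no convexity. Let $T$ be an open subset of a Euclidean space. For smooth maps $F_0,\phi^+,\phi^-$ on $T$, consider
\[
F(\vartheta;\xi)=F_0(\vartheta)+\ip{\xi^+}{\phi^+(\vartheta)}+\ip{\xi^-}{\phi^-(\vartheta)},\qquad \xi=(\xi^+,\xi^-)\in\RR^m .
\]
A \emph{selection} over an open set $O\subset\RR^m$ is a relatively open and relatively closed subset of $\{(\xi,\vartheta)\in O\times T:\nabla_\vartheta F=0\}$ that has at most one point $\vartheta(\xi)$ over each $\xi$, and on which $\nabla^2_\vartheta F$ is nonsingular.

\begin{lemma}\label{lem:compare}
Suppose that, locally uniformly,
\begin{equation}\label{eq:kernel}
\ip{\phi^+(\vartheta)}{\phi^+(\vartheta')}-\ip{\phi^-(\vartheta)}{\phi^-(\vartheta')}=O(\|\vartheta-\vartheta'\|^4).
\end{equation}
Let $\xi_t=\xi^\circ+(\sqrt t\,Z^+,\sqrt{1-t}\,Z^-)$, where $\xi^\circ$ is fixed and $(Z^+,Z^-)$ is standard Gaussian. Let $E$ be a closed set with $\PP(\xi_t\notin E)\le\delta$ for all $t\in[0,1]$. Fix a selection over $O=\{\xi:\mathrm{dist}(\xi,E)<1\}$. Let $\mathcal L_t$ be the subprobability law of the selected point and its critical value at $\xi_t$, on the event that such a point exists. Then
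$\|\mathcal L_1-\mathcal L_0\|_{\rm TV}\le Cm^2\sqrt\delta$, with $C$ universal.
\end{lemma}

Let $\mathcal F$ be the class of smooth real functions on $\{\|\theta\|\le1/(2K)\}$ whose derivatives of orders one to six are bounded by $K$. It contains every linear functional of the factor matrices of unit norm. Up to a constant factor, it also contains every linear functional of the coefficient array of unit norm, and the squared estimation error. For $f\in\mathcal F$ define
\begin{align}
\mu_f&=\E f(\theta^*),\qquad \psi=-(A\tr)^{-1}\nabla\mu_f,\qquad m_f=\tau\nu\psi_5-r\psi_3,\nonumber\\
\sigma_f^2&=n\Var\Big\{f(\theta^*)+\sum_{j=1}^3\psi_jq_j\Big\}+\Var\Big\{\sum_{j=4}^6\psi_jq_j\Big\}-m_f^2 .\label{eq:var}
\end{align}
The gradient is with respect to $(\alpha,a,r,\lambda,\tau,\nu)$, and everything is evaluated at the solution in Proposition \ref{prop:system}. Our main result is the following.

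\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Let $\log^2n\le k\le\eps_0^2n$. In each of the three models, for every sequence $f=f_n\in\mathcal F$,
\[
\sqrt n\,\{f(\hat\theta)-\mu_f\}\approx\Nor(0,\sigma_f^2).
\]
Furthermore,
\begin{equation}\label{eq:classical}
|\mu_f-f(0)|\le Ck/n,\qquad |\sigma_f^2-\nabla f(0)\tr\mathcal I^{-1}\nabla f(0)|\le C(\eps+1/k).
\end{equation}
In particular, if $\|\nabla f(0)\|\ge1/K$, then $\sqrt n\{f(\hat\theta)-\mu_f\}/\sigma_f\to\Nor(0,1)$ in distribution.
\end{theorem}

\noindent\textit{Remark 2:} The center is linear in $f$ and the variance is quadratic in $f$. By the Cram\'er--Wold device, any fixed number of functionals are jointly asymptotically normal.

\smallskip
\noindent\textit{Remark 3:} The MLE is centered as the rank-$R$ approximation of a rescaled signal $\alpha e$ in Gaussian noise of level $\tau/\sqrt n$. The theorem also gives its exact error,
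\[
\|\hat\beta-\beta_0\|^2=(a-\gamma)^2+r^2+O_P(n^{-1/2}).
\]
In the normal model $U=(aS+rV-Y)/(1+\lambda)$, and the last three equations in \eqref{eq:system} reduce to
\begin{equation}\label{eq:normal}
\alpha=\gamma,\qquad\tau^2=1+(a-\gamma)^2+r^2,\qquad\nu=\tau/(1+\lambda).
\end{equation}

The next statement includes fixed $k$. It shows how far the conclusion of Zhou et al.\ (2013) extends without correction. The threshold is the one familiar from exponential families (Portnoy, 1988).

\begin{corollary}\label{cor:classical}
If $k^2/n\to0$, then $\sqrt n\{f(\hat\theta)-f(0)\}\approx\Nor(0,\nabla f(0)\tr\mathcal I^{-1}\nabla f(0))$ for all sequences $f\in\mathcal F$. In the binary model with $k\le\eps_0^2n$, this conclusion holds only if $k^2/n\to0$.
\end{corollary}

\section{Rank-One Example}

For rank one, the expectations over $h$ can be evaluated. Let $R=1$ and $\Sigma=I_p$. Suppose that each $\kappa_d=p_d/n$ is bounded away from zero and that $k\le\eps_0^2n$. The function
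\begin{equation}\label{eq:angles}
(\varphi_1,\ldots,\varphi_D)\mapsto\alpha\prod_d\cos\varphi_d+\tau\sum_d\sqrt{\kappa_d}\sin\varphi_d
\end{equation}
is strictly concave near zero. From now on $(\varphi_d)$ denotes its maximizer there, and $\varrho$ its maximum.

\begin{proposition}\label{prop:rankone}
Up to $o(1)$, the first three equations in \eqref{eq:system} are
\[
a=\varrho\prod_d\cos\varphi_d,\qquad r^2=\varrho^2-a^2,\qquad\lambda\nu=\varrho\sum_d\sqrt{\kappa_d}\sin\varphi_d .
\]
The angle between the estimated and the true $d$th factor is $\varphi_d+o_P(1)$. If $f(\theta)=v\tr\Delta_d$, where $d<D$ and $v\perp B_{0d}$ is a unit vector, then $\mu_f=0$ and
\[
\frac{\sigma_f^2}{\nabla f(0)\tr\mathcal I^{-1}\nabla f(0)}=\frac{i_0\gamma^2\tau^2}{\alpha^2\prod_{d'\ne d}\cos^2\varphi_{d'}}+o(1).
\]
\end{proposition}

Limiting alignments for the unsupervised rank-one problem were studied with random matrix methods by Seddik, Guillaud and Couillet (2024).

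\smallskip
\noindent\textit{Remark 4:} Take the normal model with $\kappa_d=\kappa/D$, and put $\varsigma=\sin^2\varphi_1$. By \eqref{eq:normal} and the stationarity of \eqref{eq:angles}, $\varsigma$ solves, up to $o(1)$,
\[
D\varsigma(1-\varsigma)^{D-2}=\kappa\{\gamma^{-2}+1-(1-\varsigma)^D+D^2\varsigma^2(1-\varsigma)^{D-2}\}.
\]
The limiting variance ratio is
\[
\frac{\gamma^2D\varsigma}{\kappa(1-\varsigma)}=1+\kappa+\frac{D-1}{D\gamma^2}\,\kappa+O(\kappa^2).
\]
The term $\kappa$ is present in ordinary least squares as well. The next term comes from the rank constraint, and it is larger for weaker signals. Intervals based on $\mathcal I^{-1}$ are thus too short even for these unbiased functionals.

\section{Discussion}

We have shown that the tensor MLE remains asymptotically normal at a sample size proportional to its number of parameters, and we have identified the center and the variance.

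Several questions remain open. First, our covariates are Gaussian and our factor matrices have full column rank. The fixed-dimensional theory of Zhou et al.\ (2013) allows general bounded covariates and other identifiable decompositions, and we do not extend it in that generality. Second, we have not determined the best constant $\eps_0$. Third, $\mu_f$ and $\sigma_f$ depend on $B_0$ and $\Sigma$, and we do not address their estimation. Finally, the results concern the global maximizer. They do not show that block relaxation from a random start reaches it.

\appendix
\section{Appendix: Proofs}

The constant $\eps_0$ is chosen last, small in terms of all other constants, and $n$ is large.

A vector has \emph{bounded rank} if it is the whitened form of a sum of at most $j$ rank-one arrays, where $j$ depends only on $(D,R)$. Examples are differences of points of $\M$, their images under $P$, and directional derivatives of $\beta(\cdot)$. Such an array is a combination of at most $j^D$ orthonormal rank-one arrays. Hence
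\begin{equation}\label{eq:dual}
|\ip v\beta|\le C\|v\|_*\|\beta\|\qquad\text{for $\beta$ of bounded rank}.
\end{equation}
Let $H$ be standard Gaussian in $\RR^p$. The same expansion and a $1/(2D)$-net of each unit sphere give $\E\|H\|_*\le C\sqrt k$. By Gaussian concentration,
\begin{equation}\label{eq:width}
\PP(\|H\|_*>C\sqrt k+t)\le\exp(-t^2/2).
\end{equation}
The same bounds hold for $PH$.

Let $Z$ be a standard Gaussian $n\times(p+1)$ matrix. With probability at least $1-\exp(-cn)$,
\begin{equation}\label{eq:design}
0.1\sqrt n\|v\|\le\|(Zv)_I\|\le\|Zv\|\le1.1\sqrt n\|v\|
\end{equation}
for all $v=(\beta,t)$ with $\beta$ of bounded rank and all index sets with $|I|\ge3n/4$. Indeed, the unit vectors of this form have Gaussian width at most $C\sqrt k$. Chevet's inequality and concentration give the upper bound. Symmetrization, contraction and concentration give $\|Zv\|_1\ge0.7n\|v\|$, because $\sqrt{2/\pi}>0.7$. Finally, $\sqrt n\|(Zv)_I\|\ge\|Zv\|_1-\sqrt{n/4}\,\|Zv\|$.

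\subsection{Proof of Lemma \ref{lem:chart}}

\emph{Part 1.} Applying well-conditioned maps along the modes, we may assume that the columns of each $B_{0d}$ are the first $R$ coordinate vectors. We may also ignore $\Sigma^{1/2}$. The derivative bounds follow from $\|\llbracket A_1,\ldots,A_D\rrbracket\|\le\prod_d\|A_d\|$. The derivative at zero sends distinct free entries of $\theta$ to distinct entries of the array, so it is an isometry. This gives the lower bound on a small ball.

It remains to represent an array $B=\llbracket U_1,\ldots,U_D\rrbracket$ near $B_0$. Below, ``close'' means within $C\|B-B_0\|$. If $D=2$, the leading $R\times R$ block of $B$ is invertible. Take as first factor the first $R$ columns of $B$ times the inverse of this block, and as second factor the transpose of the first $R$ rows.

If $D\ge3$ we use simultaneous diagonalization, as in Leurgans, Ross and Abel (1993). Contract modes $3,\ldots,D$ with the vector whose first $R$ entries are one and whose other entries are zero. This gives a matrix $M_1=U_1\Lambda_1U_2\tr$ with $\Lambda_1$ diagonal. Using $(1,2,\ldots,R,0,\ldots,0)$ in mode 3 instead gives $M_2=U_1\Lambda_2U_2\tr$. Denote leading $R\times R$ blocks by bars. Then $\bar M_1$ is close to $I_R$, so $\bar U_1,\Lambda_1,\bar U_2$ are invertible. The columns of $\bar U_1$ are an eigenbasis of $\bar M_2\bar M_1^{-1}$, which is close to $\mathrm{diag}(1,\ldots,R)$. After permuting and scaling columns, $\bar U_1$ therefore has unit diagonal and is close to $I_R$.

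Now $U_1$ equals the first $R$ columns of $M_1$ times $\bar M_1^{-1}\bar U_1$, so it is close to $B_{01}$. Apply $U_1^+$ along mode 1. The $j$th slice of the result is the outer product of the $j$th columns of $U_2,\ldots,U_D$, and it is close to the indicator of $(j,\ldots,j)$. Its fibers through that entry, suitably scaled, give the remaining factors.

\emph{Part 2.} We minimize $\frac12\|\beta-\beta_0\|^2-\ip{v-\beta_0}{\beta-\beta_0}$. By \eqref{eq:dual}, this is nonpositive only if $\|\beta-\beta_0\|\le C\|v-\beta_0\|_*$, so Part 1 applies. The Hessian in $\theta$ is $\Df\beta\tr\Df\beta+\ip{\beta-v}{\Df^2\beta}$, which is at least $cI$ on a small ball. Thus the minimizer exists and is unique, and it is smooth by the implicit function theorem. Differentiate $\Df\beta(\theta)\tr\{\beta(\theta)-v\}=0$ repeatedly. The vectors $v$ and $v_l$ occur only in inner products with derivatives of $\beta$. The bounds follow from \eqref{eq:dual} by induction on $j$. \qed

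\subsection{Proof of Proposition \ref{prop:system}}

We also prove an estimate for the sample version of the system. Use the variable $x$ of \eqref{eq:scale}, and take $\mathcal B$ so small that $x_3,\ldots,x_6\ge c$ on it. Let $(s_i,g_i,y_i)$, $i\le n$, be independent copies of $(S,V,Y)$, independent of $h$, and let $u_i$ be the corresponding values of $U$. Put $\bar h=h/\sqrt k$ and
\[
\pi=(\beta^*-\beta_0)/\eps=\big\{\Pi\big(\beta_0+\eps(x_1e+x_5\bar h)\big)-\beta_0\big\}/\eps .
\]
Average $q_4,q_5,q_6$ over the sample, and divide $q_1,\ldots,q_6$ by $\eps,\eps^2,\eps^2,\eps,\eps,1$. This gives
\begin{align*}
\Phi_1&=\ip e\pi-x_2,&\Phi_2&=\|P\pi\|^2-x_3^2,&\Phi_3&=\ip{\bar h}\pi-x_4x_6,\\
\Phi_4&=\frac{x_5\,s\tr u}{n\eps}-(x_2-x_1)x_6,&\Phi_5&=\frac{x_5\,g\tr u}{n\eps}-x_3x_6,&\Phi_6&=\frac{\|u\|^2}n-x_6^2 .
\end{align*}
Write $\Phi=(\Phi_1,\ldots,\Phi_6)$, and let $\Phi_0=\{f(\theta^*)-f(0)\}/\eps$.

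When we differentiate in $h$, we replace the truncation of $h$ by multiplication with the smooth cutoff constructed in Section A.3, for $E=\{\|h\|_*\le\delta_1\sqrt n\}$. Its first two derivatives are bounded by a power of $n$. By \eqref{eq:width}, the truncation and its smoothing contribute $O(\exp(-cn))$ to every moment below, and we omit these terms.

\emph{The components $\Phi_0,\ldots,\Phi_3$.} By Lemma \ref{lem:chart} and \eqref{eq:dual}, these functions and their derivatives in $(x,\bar h)$ of total order at most six are bounded by $C(1+\|\bar h\|_*)^C$. This bound has bounded moments, by \eqref{eq:width}. Moreover,
\[
\pi=x_1e+x_5JJ^+\bar h+O\{\eps(1+\|\bar h\|_*)^2\},
\]
and the same error bound holds for first derivatives. The variable $\|JJ^+h\|^2$ is $\chi^2_{k-1}$.

\emph{The components $\Phi_4,\Phi_5,\Phi_6$.} Monotonicity of $b'$ gives $|U|\le|b'(aS+rV)-Y|$. In all three models $|b^{(j)}|\le C_j(1+|b'|)$ for $j\ge2$. At the argument in \eqref{eq:star} we have $b'=U+Y$ and $1+\lambda b''\ge1$. Implicit differentiation now shows that $U$ and its derivatives in $(a,r,\lambda)$, up to any fixed order, have an envelope with bounded moments of all orders. At $(a,r,\lambda)=(\gamma,0,0)$,
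\begin{equation}\label{eq:base}
\E SU=\E VU=0,\quad\E U^2=i_0,\quad\nabla\E SU=(i_2,0,0),\quad\nabla\E VU=(0,i_0,0).
\end{equation}

It follows that every $\E\Phi_j$ is bounded in $C^2(\mathcal B)$, and that $\|\E\Phi-\Phi^0\|_{C^1(\mathcal B)}\le C(\eps+1/k)$, where
\[
\Phi^0(x)=\big(x_1-x_2,\ x_5^2-x_3^2,\ x_5-x_4x_6,\ i_2x_2x_5-(x_2-x_1)x_6,\ x_3(i_0x_5-x_6),\ i_0-x_6^2\big).
\]
We have $\Phi^0(x^0)=0$. The Jacobian $A^0$ at $x^0$ has a bounded inverse: rows $6,5,2,3$ determine the coordinates $6,5,3,4$ in turn, and rows $1,4$ determine the other two. Thus $x\mapsto x-(A^0)^{-1}\E\Phi(x)$ is a contraction of a small ball $\mathcal B$ into itself. This proves the proposition. \qed

\medskip
We record two further facts. The errors in components 1 and 4 of $\E\Phi-\Phi^0$ are $O(\eps)$, so
\begin{equation}\label{eq:alpha}
|\alpha-\gamma|+|a-\gamma|\le C\eps^2\qquad\text{at }x^* .
\end{equation}
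Also, each $x$-derivative of $\Phi_j$ of order at most five has variance at most $C/k$. For $j\le3$ this is the Gaussian Poincar\'e inequality. For $j\ge4$ it follows from independence and $n\eps^2=k$. The Sobolev embedding $H^5\subset C^1$ in dimension six then gives
\begin{equation}\label{eq:uniform}
\E\|\Phi_j-\E\Phi_j\|^2_{C^1(\mathcal B)}\le C/k,\qquad 0\le j\le6 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:compare}}

Take $\Xi\in C_c^\infty(T\times\RR)$ with $|\Xi|\le1$. For $\xi\in O$, let $\Psi(\xi)=\Xi(\vartheta(\xi),F^\star(\xi))$, where $F^\star(\xi)=F(\vartheta(\xi);\xi)$. Let $\Psi(\xi)=0$ if no point is selected.

The function $\Psi$ is smooth on $O$. Near a $\xi$ with a selected point, this follows from the implicit function theorem, relative openness and uniqueness. Near a $\xi$ with no selected point, $\Psi$ vanishes, by relative closedness and the compact support of $\Xi$.

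Let $\partial_l$ denote differentiation in one coordinate of $\xi$, and let $\phi_l$ be the matching coordinate of $(\phi^+,\phi^-)$. With $\mathsf H=\nabla_\vartheta^2F$, implicit differentiation gives
\begin{align*}
\partial_l\vartheta&=-\mathsf H^{-1}\nabla\phi_l,&
\partial_l^2\vartheta&=-\mathsf H^{-1}\{2\nabla^2\phi_l\,\partial_l\vartheta+\nabla^3_\vartheta F[\partial_l\vartheta,\partial_l\vartheta]\},\\
\partial_lF^\star&=\phi_l,&\partial_l^2F^\star&=\ip{\nabla\phi_l}{\partial_l\vartheta}.
\end{align*}
So $\partial_l^2\Psi$ is a linear combination of products of two derivatives of $\phi_l$, of total order at most three, with coefficients that do not depend on $l$. By \eqref{eq:kernel}, each such product has the same sum over the coordinates of $\phi^+$ as over those of $\phi^-$. Therefore
\[
\Box\Psi=0\ \text{ on }O,\qquad\text{where }\Box=\Delta_{\xi^+}-\Delta_{\xi^-}.
\]

Convolve the indicator of $\{\mathrm{dist}(\cdot,E)\le1/2\}$ with a smooth product density supported on $[-1/(4\sqrt m),1/(4\sqrt m)]^m$. The result $\chi$ equals one near $E$ and is supported in $O$. It satisfies $\|\nabla\chi\|\le Cm$, and its second partial derivatives are at most $Cm$.

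For $0<t<1$, the density $p_t$ of $\xi_t$ satisfies $\partial_tp_t=\frac12\Box p_t$. Since $\Psi$ is bounded and $\Box\Psi=0$, we have $\int\Psi\,\Box(\chi p_t)=0$. Hence
\[
\frac d{dt}\int\chi\Psi p_t=-\frac12\int\Psi\big\{p_t\Box\chi+2\ip{\nabla_+\chi}{\nabla_+p_t}-2\ip{\nabla_-\chi}{\nabla_-p_t}\big\}.
\]
The integrand vanishes on $E$. By Cauchy--Schwarz, the right side is at most $Cm^2\sqrt{\delta/\{t(1-t)\}}$ in absolute value. Integrate over $t$, using that $\chi\Psi$ is bounded and continuous. Removing $\chi$ costs at most $\delta$ at each endpoint. Taking the supremum over $\Xi$ completes the proof. \qed

\subsection{The Auxiliary Problem}

In this subsection and the next, $\log^2n\le k\le\eps_0^2n$. Write $s=Xe$ and $G=XP$, so that $G$ is independent of $(s,y)$. For a parameter $\theta$, put
\[
a=\ip e{\beta(\theta)},\qquad w=P\beta(\theta),\qquad r=\|w\|,
\]
so that $X\beta(\theta)=as+Gw$. Let $L^*$ be the convex conjugate of $L$. We use the smooth bijection $u=\nabla L(\eta)=b'(\eta)-y$, whose inverse is $\eta=\nabla L^*(u)$. For $\xi=(G,z,g,h)$, with $G:e^\perp\to\RR^n$ linear, $z\in\RR$, $g\in\RR^n$ and $h\in e^\perp$, define
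\[
F(\theta,u;\xi)=u\tr(as+Gw+rg)+\|u\|(zr-h\tr w)-L^*(u).
\]
Take $\xi^+=(G,z)$ and $\xi^-=(g,h)$. The difference of kernels in \eqref{eq:kernel} is Gordon's product
\[
(\|u\|\|u'\|-\ip u{u'})(rr'-\ip w{w'}),
\]
which vanishes to fourth order where $u\ne0$ and $w\ne0$.

Put $\bar u=u/\|u\|$, $\rho=zr-h\tr w$ and $\zeta=g\tr u+z\|u\|$. The critical point equations are
\begin{gather}
\eta=as+Gw+rg+\rho\bar u,\label{eq:E1}\\
\Df\beta(\theta)\tr N=0,\qquad N=(s\tr u)e+G\tr u-\|u\|h+\zeta w/r .\label{eq:E2}
\end{gather}
When $z,g,h$ vanish, these are the likelihood equations. Given $(s,y)$, we restrict $F$ to the open set
\[
T=\Big\{(\theta,u):\ \|\theta\|<C_1\eps,\ \ r>\eps/C_1,\ \ \sum_i\Big(\Big|\frac{\eta_i-\gamma s_i}\eps\Big|^{10}+|u_i|^{10}\Big)<C_1n\Big\}.
\]
For fixed $z_0\in\RR$ and independent standard Gaussian $G,z,g,h$, let
\[
\xi_t=(\sqrt t\,G,\ z_0+\sqrt t\,z,\ \sqrt{1-t}\,g,\ \sqrt{1-t}\,h).
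\]

\begin{lemma}\label{lem:aux}
There is $C_1=C_1(D,R,K)$ with the following property. For each fixed $z_0$, with probability tending to one, $F(\cdot\,;\xi_0)$ has a critical point $(\theta,u)\in T$ with $\rho<0$, and
\[
\sqrt n\{f(\theta)-\mu_f\}-m_fz_0\approx\Nor(0,\sigma_f^2+m_f^2).
\]
The numbers $m_f$ and $\sigma_f^2$ are bounded.
\end{lemma}

\begin{proof}
Let $\iota(x)=(0,0,-x_3,0,x_5x_6,0)$. By \eqref{eq:uniform} and the contraction argument of Section A.2, with probability tending to one the equation
\[
\Phi(x)+z_0\,\iota(x)/\sqrt k=0
\]
has a solution $\hat x=x^*+O_P(k^{-1/2})$. Take $\theta=\theta^*$ and $u=(u_i)$ at $\hat x$.

Components 1 and 2 say that the numbers $a,r$ in $\hat x$ are those of $\theta$. Component 6 says $\|u\|=\sqrt n\nu$. Component 3 then says $\rho=-\lambda\|u\|<0$, so \eqref{eq:E1} follows from \eqref{eq:star}. Components 4 and 5 say $s\tr u=n\nu(a-\alpha)/\tau$ and $\zeta=n\nu r/\tau$. Therefore
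\[
N=(n\nu/\tau)\big(\beta^*-\alpha e-\tau h/\sqrt n\big),
\]
and \eqref{eq:E2} is the stationarity equation of $\Pi$.

We have $r=\eps\hat x_3\ge c\eps$, and $\|\theta\|\le C\eps$ when $\|h\|_*\le C\sqrt k$. Also $|\eta_i-\gamma s_i|\le C\eps(|s_i|+|g_i|+|u_i|)$. The law of large numbers for the envelope of $U$ places the point in $T$, for a suitable $C_1$.

Let $\tilde A=\Df\E\Phi(x^*)$ and $\tilde\psi=-(\tilde A\tr)^{-1}\nabla\E\Phi_0(x^*)$, which is a bounded vector. Taylor expansion and \eqref{eq:uniform} give
\begin{equation}\label{eq:linear}
\sqrt n\{f(\theta)-\mu_f\}=\sqrt k\,\{\Phi_0-\E\Phi_0+\tilde\psi\tr\Phi\}(x^*)+z_0\tilde\psi\tr\iota(x^*)+o_P(1).
\end{equation}
Undoing the scaling shows that $\tilde\psi\tr\iota(x^*)=m_f$. The first term on the right is the sum of two independent centered parts, whose variances are the first two terms of \eqref{eq:var}. These variances are bounded, by \eqref{eq:uniform}.

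The part coming from $\Phi_4,\Phi_5,\Phi_6$ is $n^{-1/2}$ times a sum of independent variables with bounded fourth moments. It is asymptotically normal by Lyapunov's theorem. The other part is a function $W(h)$. The second order Poincar\'e inequality (Chatterjee, 2009, Theorem 2.2) states that its total variation distance from the normal law with the same mean and variance is at most
\[
2\sqrt5\,(\E\|\nabla W\|^4)^{1/4}(\E\|\nabla^2W\|_{\rm op}^4)^{1/4}/\Var W .
\]
By the derivative bounds in Section A.2, the two moments are $O(1)$ and $O(k^{-1/2})$. So $W\approx\Nor(0,\Var W)$; along subsequences with $\Var W\to0$ this is trivial.
\end{proof}

\subsection{Uniqueness of the Critical Point}

Let $u_0=b'(\gamma s)-y$ and $\Omega=\mathrm{diag}\{b''(\gamma s_i)\}$. Call $(s,y)$ \emph{regular} if
\[
\sum_i(|s_i|^{10}+|y_i|^{10}+|u_{0i}|^{10})\le Cn,\qquad\|u_0\|\ge c\sqrt n,\qquad|s\tr u_0|\le\eps_0n,
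\]
and if, given $(s,y)$, the bound \eqref{eq:design} fails for $Z=(X,g)$ with probability at most $\exp(-cn)$. By the inequalities of Chebyshev and Markov, $(s,y)$ is regular with probability tending to one.

\begin{lemma}\label{lem:unique}
For each regular $(s,y)$ there is a closed set $E$, not depending on $z_0$, such that the critical points in $T$ with $\rho<n^{1/4}$ form a selection over $\{\mathrm{dist}(\cdot,E)<1\}$. There is $c_0>0$ such that, for each fixed $z_0$ and all large $n$,
\[
\PP(\xi_t\notin E\mid s,y)\le\exp(-c_0\log^2n),
\]
uniformly in $t\in[0,1]$ and regular $(s,y)$.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds on $T$.} Take $(\theta,u),(\theta',u')\in T$, and let $W_i=1+|y_i|+|u_{0i}|+|u_i|+|u_i'|$. Then $\sum_iW_i^{10}\le Cn$, so $\max_iW_i\le Cn^{1/10}$. In all three models $|b'''|\le b''\le1+|b'|$. Since $b'$ is monotone, $W_i$ bounds $b''$ and $|b'''|$ on the convex hull of $\gamma s_i,\eta_i,\eta_i'$. H\"older's inequality gives
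\begin{equation}\label{eq:T}
\|u-u_0\|\le C\eps\sqrt n,\qquad\|u-u_0-\Omega(\eta-\gamma s)\|\le C\eps^2\sqrt n .
\end{equation}
In particular $c\sqrt n\le\|u\|\le C\sqrt n$, so $F$ is smooth on $T$.

In this proof $\Delta$ denotes an unprimed quantity minus the primed one. Put $Q=\ip{\Delta u}{\Delta\eta}\ge0$. Since $(\Delta u_i)^2\le W_i\Delta u_i\Delta\eta_i$,
\begin{equation}\label{eq:Q}
\|\Delta u\|^2\le Cn^{1/10}Q,\qquad
\big|\|u\|-\|u'\|\big|\le\frac{\{\sum_iW_i(u_i+u_i')^2\}^{1/2}Q^{1/2}}{\|u\|+\|u'\|}\le C\sqrt Q .
\end{equation}

\emph{Step 2: a likely event.} Except with probability $\exp(-2c_0\log^2n)$, every $\xi=(G,z,g,h)$ within distance one of $\xi_t$ satisfies
\begin{gather}
\|g\|+\|\Omega g\|\le C\sqrt n,\qquad\|h\|_*\le C\sqrt k,\qquad\|G\tilde w\|\le C\sqrt n\|\tilde w\|,\label{eq:G1}\\
\|G\tr u_0\|_*+\|G\tr\Omega g\|_*+|s\tr\Omega g|\le C\eps_0n,\qquad|z|+|g\tr u_0|/\sqrt n\le\eps_0\log n,\label{eq:G2}\\
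\|(\tilde as+G\tilde w+\tilde rg)_I\|^2\ge cn\{\tilde a^2+t\|\tilde w\|^2+(1-t)\tilde r^2\}-C(\|\tilde w\|^2+\tilde r^2).\label{eq:G3}
\end{gather}
Here $\tilde a,\tilde r$ are arbitrary, $\tilde w\perp e$ has bounded rank, and $|I|\ge3n/4$. At $\xi_t$ itself these bounds follow from \eqref{eq:width}, \eqref{eq:design} and Gaussian concentration, using $\mathrm{tr}\,\Omega^2\le Cn$ and $\|\Omega\|_{\rm op}\le Cn^{1/10}$. A perturbation of norm one changes the two left sides of \eqref{eq:G2} by $O(n^{3/5})$ and $O(1)$. It changes only the constants in \eqref{eq:G1}, and it accounts for the last term of \eqref{eq:G3}.

Consider a critical point in $T$ for such a $\xi$. Then $|\rho|\le C\sqrt k\,r$. Substitute \eqref{eq:E1} into the second bound of \eqref{eq:T} to get
\[
\zeta=r\,g\tr\Omega g+z\|u\|+g\tr u_0+g\tr\Omega\{(a-\gamma)s+Gw+\rho\bar u\}+O(\eps^2n).
\]
Since $r>\eps/C_1$ and $k\ge\log^2n$, this gives $\zeta/r=g\tr\Omega g+O(\eps_0n)$. Apply \eqref{eq:G3} with $I=\{i:|s_i|\le C\}$ to bound $g\tr\Omega g$ from below. We obtain the first of the two inequalities
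\begin{equation}\label{eq:zeta}
\zeta/r\ge c(1-t)n-C\eps_0n,\qquad\|N\|_*\le C\eps_0n .
\end{equation}
The second follows from $|\zeta|\le Cnr$, \eqref{eq:T}, \eqref{eq:G1} and \eqref{eq:G2}.

\emph{Step 3: comparing two critical points.} Let $\xi,\xi'$ satisfy \eqref{eq:G1}--\eqref{eq:G3} with the same $t$. Let $F,F'$ be the corresponding functions, with critical points $(\theta,u),(\theta',u')\in T$. We consider two cases:
\begin{enumerate}
\item[(a)] $\xi=\xi'$ and $\rho,\rho'\le n^{1/4}$;
\item[(b)] $(G,z,g)$ is within distance two of $(G',z',g')$, and $\rho=\rho'=n^{1/4}$.
\end{enumerate}
Define
\[
\mathcal D=F(\theta,u')-F(\theta',u)+F'(\theta',u)-F'(\theta,u').
\]
By \eqref{eq:E1} and the definition of $N$,
\begin{align*}
F(\theta,u')-F(\theta,u)&=-\{L^*(u')-L^*(u)-\ip\eta{u'-u}\}+\rho(\|u'\|-\ip{\bar u}{u'}),\\
F(\theta',u)-F(\theta,u)&=\ip N{\beta(\theta')-\beta(\theta)}+(\zeta/r)(rr'-\ip w{w'}).
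\end{align*}
By \eqref{eq:E2}, \eqref{eq:dual} and \eqref{eq:zeta}, the term containing $N$ is $O(\eps_0n\|\Delta\theta\|^2)$. Also $rr'-\ip w{w'}=\{\|\Delta w\|^2-(\Delta r)^2\}/2$. By \eqref{eq:Q},
\[
\rho(\|u'\|-\ip{\bar u}{u'})\le n^{1/4}\|\Delta u\|^2/(2\|u\|)\le Cn^{-3/20}Q .
\]
Combine these with the primed identities. The two expressions in braces sum to $Q$, so
\begin{equation}\label{eq:D1}
\mathcal D\le-Q/2-c(1-t)n\{\|\Delta w\|^2-(\Delta r)^2\}+C\eps_0n\|\Delta\theta\|^2 .
\end{equation}

We next bound $Q$ from below. The set $I=\{i:|\eta_i|+|\eta_i'|\le C\}$ has at least $3n/4$ elements, and $\|(\Delta\eta)_I\|+\|(\Delta u)_I\|\le C\sqrt Q$. By \eqref{eq:E1},
\[
\Delta\eta=\{(\Delta a)s+G\Delta w+(\Delta r)g\}+(\Delta\rho)\bar u+\rho'\Delta\bar u+\{(G-G')w'+r'(g-g')\}.
\]
In both cases $|\Delta\rho|\le C\sqrt k\|\Delta\theta\|$. By \eqref{eq:Q}, $\|\rho'(\Delta\bar u)_I\|\le C\sqrt Q$. The last term is zero in case (a) and bounded in case (b). Let $1_{(b)}$ be zero in case (a) and one in case (b). Then \eqref{eq:G3} gives
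\[
Q\ge cn\{(\Delta a)^2+t\|\Delta w\|^2+(1-t)(\Delta r)^2\}-Ck\|\Delta\theta\|^2-C1_{(b)} .
\]
Insert this into \eqref{eq:D1} and use $(\Delta a)^2+\|\Delta w\|^2\ge c\|\Delta\theta\|^2$. For small $\eps_0$,
\begin{equation}\label{eq:D2}
\mathcal D\le-Q/4-cn\|\Delta\theta\|^2+C1_{(b)} .
\end{equation}

In case (a), $\mathcal D=0$, so the two points coincide. The point is also nondegenerate. If not, let the primed point be at distance $\varepsilon$ from it along a null vector of the Hessian, and let $\varepsilon\to0$ with $n$ fixed. The primed point satisfies \eqref{eq:E1} and \eqref{eq:E2} up to $O(\varepsilon^2)$. By continuity it satisfies \eqref{eq:zeta} and the bound on $\rho$, with slightly different constants. So \eqref{eq:D2} holds up to $O(\varepsilon^3)$. This is impossible, because $Q+n\|\Delta\theta\|^2$ is of exact order $\varepsilon^2$.

\emph{Step 4: the level $\rho=n^{1/4}$ is avoided.} Let $\mathcal E$ be the event that the conclusion of Step 2 holds and that some $\xi$ within distance one of $\xi_t$ has a critical point in $T$ with $\rho=n^{1/4}$. On $\mathcal E$, choose such a $\xi$ and such a point as measurable functions of $\xi_t$. Let $\xi_t'$ be obtained from $\xi_t$ by replacing its last component $h_t$ with an independent copy $h_t'$. Let $\mathcal E'$ be the corresponding event.

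On $\mathcal E\cap\mathcal E'$ we are in case (b), so $\mathcal D\le C$. On the other hand, the definition of $F$ gives
\begin{align*}
\mathcal D&=(F-F')(\theta,u')-(F-F')(\theta',u)\\
&=\|u'\|\big(n^{1/4}+\ip{h_t'}w\big)+\|u\|\big(n^{1/4}+\ip{h_t}{w'}\big)+O(\sqrt n\log n).
\end{align*}
So one of $\ip{h_t'}w$ and $\ip{h_t}{w'}$ is at most $-n^{1/4}/2$. But $w$ is independent of $h_t'$, $w'$ is independent of $h_t$, and both have norm at most one. The events $\mathcal E,\mathcal E'$ are independent and equally likely given the shared components. By Jensen's inequality,
\[
\PP(\mathcal E)^2\le\PP(\mathcal E\cap\mathcal E')\le2\exp(-\sqrt n/8).
\]

Finally, consider the $\xi$ for which there is a $t$ such that every point of the closed unit ball about $\xi$ satisfies \eqref{eq:G1}--\eqref{eq:G3} and has no critical point in $T$ with $\rho=n^{1/4}$. Let $E$ be the closure of this set. Over $\{\mathrm{dist}(\cdot,E)<1\}$, the conditions $\rho<n^{1/4}$ and $\rho\le n^{1/4}$ select the same critical points. These points therefore form a relatively open and closed set, and case (a) shows that it is a selection.
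\end{proof}

Let $\theta_z$ be the $\theta$-component of the selected point at $\xi=(XP,z,0,0)$. We leave it undefined if $(s,y)$ is not regular or no point is selected. Apply Lemma \ref{lem:compare} given $(s,y)$. Since $m\le Cn^{D+1}$, Lemma \ref{lem:unique} makes the total variation bound tend to zero. With probability tending to one, the point of Lemma \ref{lem:aux} is the selected point at $\xi_0$. Fix a real $\omega$ and put
\[
\Gamma_n(z)=\E\big[\exp\{i\omega\sqrt n(f(\theta_z)-\mu_f)\};\ \theta_z\text{ is defined}\big].
\]
We have shown that, for $Z_0\sim\Nor(0,1)$ and every fixed $z_0$,
\begin{equation}\label{eq:conv}
\E\Gamma_n(z_0+Z_0)=\exp\{i\omega m_fz_0-\omega^2(\sigma_f^2+m_f^2)/2\}+o(1).
\end{equation}
The case $\omega=z_0=0$ gives
\begin{equation}\label{eq:defined}
\int_{-1}^1\PP(\theta_z\text{ is undefined})\,dz\to0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:cons}}

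Here $k\le\eps_0^2n$ is arbitrary. We work on the event that \eqref{eq:design} holds for $X$ and $\|X\tr u_0\|_*\le C\eps_0n$. Its probability tends to one.

We first prove a growth inequality. Suppose that $\|\theta\|\le C\eps_0$, and that $\tilde u=\nabla L(X\beta(\theta))$ satisfies $\|\tilde u-u_0\|\le C\eps_0\sqrt n$. Then for every $\beta'\in\M$, with $v=\beta'-\beta(\theta)$,
\begin{equation}\label{eq:growth}
L(X\beta')-L(X\beta(\theta))\ge cn\min(\|v\|^2,\|v\|)-C\|\nabla\ell(\theta)\|\|v\| .
\end{equation}
To see this, write the left side as $\ip{X\tr\tilde u}v+\mathcal R(v)$, where $\mathcal R$ is convex and $\mathcal R(0)=0$. If $\|v\|\le1$, then $X\beta(\theta)$ and $Xv$ are both bounded on a set of $3n/4$ coordinates. On that set $b''\ge c$, so \eqref{eq:design} gives $\mathcal R(v)\ge cn\|v\|^2$. This holds for all $v$ of bounded rank, and convexity gives $\mathcal R(v)\ge cn\|v\|$ for $\|v\|\ge1$. Next, $\|X\tr\tilde u\|_*\le C\eps_0n$. If $\|v\|$ exceeds a small constant, the linear term is absorbed by $\mathcal R$. Otherwise Lemma \ref{lem:chart} and Taylor's formula bound it by $C\|\nabla\ell(\theta)\|\|v\|+C\eps_0n\|v\|^2$. This proves \eqref{eq:growth}.

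\emph{Existence.} We have $\|\nabla\ell(0)\|\le C\eps_0n$ and $\E\|\nabla\ell(0)\|^2\le Cnk$. Apply \eqref{eq:growth} at $\theta=0$. Every $\beta'\in\M$ whose likelihood is at least that of $\beta_0$ lies within $C\|\nabla\ell(0)\|/n$ of $\beta_0$. By Lemma \ref{lem:chart} and compactness, the maximum is attained. Every maximizer is of the form $\beta(\hat\theta)$, with $\nabla\ell(\hat\theta)=0$ and $\|\hat\theta\|\le C\|\nabla\ell(0)\|/n=O_P(\eps)$.

Uniqueness will follow from \eqref{eq:growth} at $\hat\theta$, once we check the condition on $\tilde u$ there.

\emph{The case $k<\log^2n$.} By \eqref{eq:width}, the rows of $X$ satisfy $\max_i\|X_i\|_*=O_P(\log n)$. Hence $\|X(\hat\beta-\beta_0)\|_\infty=o_P(1)$ and $\|\tilde u-u_0\|=o_P(\sqrt n)$, as required.

\emph{The case $k\ge\log^2n$.} Let $|z|\le1$, and suppose that the selected point $(\theta_z,u)$ is defined. By \eqref{eq:E1}, $X\beta(\theta_z)=\eta-zr\bar u$. Since $|b'''|\le b''$, a bounded shift of the argument changes $b''$ by a bounded factor. So at $\theta_z$,
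\[
\|\tilde u-u\|\le C|z|\Big(\sum_iW_i^2u_i^2\Big)^{1/2}\Big/\|u\|\le C|z| .
\]
With \eqref{eq:E2} this gives $\|\nabla\ell(\theta_z)\|\le C|z|\sqrt n$. By \eqref{eq:T}, we may apply \eqref{eq:growth} at $\theta_z$. It shows that every maximizer satisfies
\begin{equation}\label{eq:lip}
\|\hat\theta-\theta_z\|\le C|z|/\sqrt n .
\end{equation}
Consequently $\|X\hat\beta-\eta\|\le C$, and at $\hat\theta$ we have $\|\tilde u-u\|\le Cn^{1/10}$. This is the required condition. By \eqref{eq:defined}, there are $z_n\in[-1,1]$ such that $\theta_{z_n}$ is defined with probability tending to one. Uniqueness follows. The two-sided bound follows from \eqref{eq:lip} and the definition of $T$, because $n^{-1/2}=o(\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Fix $\omega$. From any subsequence, extract a further one along which $m_f\to m_\infty$, $\sigma_f^2\to\sigma^2_\infty$, and $\Gamma_n\to\Gamma$ in the weak-$*$ topology of $L^\infty(\RR)$. By \eqref{eq:conv}, the bounded functions $\Gamma(z)$ and $\exp(i\omega m_\infty z-\omega^2\sigma_\infty^2/2)$ have the same mean under $\Nor(z_0,1)$ for every $z_0$. The normal location family is complete, so they agree almost everywhere.

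By \eqref{eq:lip}, uniformly in $|z|\le1$,
\[
\big|\E\exp\{i\omega\sqrt n(f(\hat\theta)-\mu_f)\}-\Gamma_n(z)\big|\le C|\omega z|+\PP(\theta_z\text{ is undefined})+o(1).
\]
Average over $|z|\le\varepsilon$, let $n\to\infty$ using \eqref{eq:defined}, and then let $\varepsilon\to0$. The characteristic function converges to $\exp(-\omega^2\sigma_\infty^2/2)$. This proves the normal approximation.

For \eqref{eq:classical}, let $v_f=(J^+)\tr\nabla f(0)$. By Lemma \ref{lem:chart},
\begin{equation}\label{eq:Phi0}
\Phi_0=x_1\ip{v_f}e+x_5\ip{v_f}{\bar h}+O\{\eps(1+\|\bar h\|_*)^2\},
\end{equation}
with the same error bound for first derivatives. Taking expectations and using \eqref{eq:alpha} gives the bound on $\mu_f$.

Next, $\nabla\E\Phi_0=(\ip{v_f}e,0,\ldots,0)+O(\eps)$ and $\tilde A=A^0+O(\eps+1/k)$. Solve for $\tilde\psi$. Up to $O(\eps+1/k)$, only $\tilde\psi_1$ and $\tilde\psi_4$ are nonzero, and $\tilde\psi_4x_5=-\ip{v_f}e/i_2$. In particular $m_f=O(\eps+1/k)$. By the Poincar\'e inequality, both $\Phi_1$ and the remainder in \eqref{eq:Phi0} have variance $O(\eps^2/k)$; for $\Phi_1$ we use $\ip e{JJ^+h}=0$. Computing the variance in \eqref{eq:linear} now gives
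\[
\sigma_f^2=\|Pv_f\|^2/i_0+\ip{v_f}e^2/i_2+O(\eps+1/k).
\]
The main term equals $\nabla f(0)\tr\mathcal I^{-1}\nabla f(0)$, because $e$ lies in the range of $J$. It is at least $c\|\nabla f(0)\|^2$, which gives the last assertion. \qed

\subsection{Proof of Corollary \ref{cor:classical}}

When $k\ge\log^2n$, sufficiency follows from Theorem \ref{thm:clt}. When $k<\log^2n$, put $\theta_1=(n\mathcal I)^{-1}\nabla\ell(0)=O_P(\eps)$. We have
\[
\max_i\|X_i\|_*=O_P(\log n),\quad\|X\tr u_0\|_*=O_P(\sqrt{nk}),\quad\|J\tr X\tr\Omega XJ-n\mathcal I\|=O_P(k\sqrt n),
\]
the last by computing the variance of each entry. Taylor expansion of the score gives $\|\nabla\ell(\theta_1)\|=O_P(\log^Cn)$. By \eqref{eq:growth}, $\|\hat\theta-\theta_1\|=o_P(n^{-1/2})$. So $f(\hat\theta)-f(0)=\nabla f(0)\tr\theta_1+o_P(n^{-1/2})$, and Lyapunov's theorem applies.

For necessity, suppose that $k/\sqrt n$ is bounded away from zero along a subsequence. Take for $f$ a constant multiple of $\ip e{\beta(\theta)}$, whose center is $a$ and whose true value is $\gamma$. It suffices to prove $a-\gamma\ge c\eps^2$.

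The map $\Pi$ is homogeneous of degree one, and it is the gradient of $v\mapsto\max_{\beta\in\M}\{\ip v\beta-\|\beta\|^2/2\}$. Euler's identity and the symmetry of derivatives give
\[
\Pi(\alpha e)=\alpha e,\qquad\ip e{\Df\Pi(\alpha e)h}=\ip eh=0,\qquad\ip e{\Df^2\Pi(\alpha e)[h,h]}=0 .
\]
By Lemma \ref{lem:chart}, $a-\alpha=O(\eps^3)$, and hence $\E SU=O(\eps^3)$ by \eqref{eq:system}. On the other hand, \eqref{eq:base}, \eqref{eq:alpha} and $\lambda=O(\eps^2)$ give
\[
\E SU=i_2(a-\gamma)+\tfrac12r^2\,\E Sb'''(\gamma S)+O(\eps^3).
\]
In the binary model $\eta b'''(\eta)<0$ for $\eta\ne0$, so $\E Sb'''(\gamma S)\le-c$. Since $r\ge c\eps$, the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:rankone}}

Let $e_d=B_{0d}/\|B_{0d}\|$. Let the unit vectors $v_d$ range over small caps about $e_d$, parameterized by their components orthogonal to $e_d$. Apply Lemma \ref{lem:compare} to
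\[
\alpha\prod_d\ip{v_d}{e_d}+\frac\tau{\sqrt n}\Big\{\ip H{v_1\circ\cdots\circ v_D}+\sqrt{D-1}\,z+\sum_d\ip{H_d}{v_d}\Big\},
\]
where $\circ$ is the outer product, $\xi^+=(H,z)$ and $\xi^-=(H_1,\ldots,H_D)$. Put $t_d=\|v_d-v_d'\|^2/2$. The difference of kernels is proportional to $\prod_d(1-t_d)-1+\sum_dt_d$, so \eqref{eq:kernel} holds.

Let $E$ be the set on which $\|H\|_*$, $|z|$ and all $\|H_d\|$ are at most $C\eps_0\sqrt n$. Its complement has exponentially small probability for every $t$. Within distance one of $E$ the Hessian is negative definite on the caps. So the set of all critical points is a selection.

At $t=1$, the critical point consists of the normalized factors of $\Pi(\alpha e+\tau H/\sqrt n)$. The critical value is the norm of that array plus $o_P(1)$. Replacing $H$ by $h=PH$ changes both by $o_P(1)$, by Lemma \ref{lem:chart}. At $t=0$, the maximizer turns each $v_d$ toward the component of $H_d$ orthogonal to $e_d$. As a function of the angles, the objective is \eqref{eq:angles} plus a uniform $o_P(1)$ term.

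Therefore the factors of $\beta^*$ make angles $\varphi_d+o_P(1)$ with the true ones, and $\|\beta^*\|=\varrho+o_P(1)$. Since $\M$ is a cone, we also have $\|\beta^*\|^2=\ip{\alpha e+\tau h/\sqrt n}{\beta^*}$. All these variables are bounded, so the three equations follow. Applying Theorem \ref{thm:clt} to the squared sine of the $d$th angle gives the statement about the angles of the MLE.

The laws of $\hat\theta$ and $\theta^*$ are invariant under orthogonal maps of mode $d$ that fix $e_d$. Hence $\mu_f=0$. For $d<D$, the vector $\hat\Delta_d$ has a uniform direction in $e_d^\perp$ and length $\|B_{0d}\|\tan\varphi_d+o_P(1)$. Thus
\[
\sigma_f^2=\|B_{0d}\|^2\tan^2\varphi_d/\kappa_d+o(1),\qquad\text{while}\qquad\nabla f(0)\tr\mathcal I^{-1}\nabla f(0)=\|B_{0d}\|^2/(i_0\gamma^2).
\]
Stationarity of \eqref{eq:angles} gives $\tan\varphi_d=\tau\sqrt{\kappa_d}/(\alpha\prod_{d'\ne d}\cos\varphi_{d'})$, which completes the proof. \qed

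\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\'Asgeirsson, L. (1937). \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2.\ Ordnung mit konstanten Koeffizienten. \emph{Math.\ Ann.} 113.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. \emph{Inf.\ Inference} 9.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab.\ Theory Related Fields} 143.

Chen, H., Raskutti, G. and Yuan, M. (2019). Non-convex projected gradient descent for generalized low-rank tensor regression. \emph{J.\ Mach.\ Learn.\ Res.} 20.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Lecture Notes in Math.} 1317.

Han, R., Willett, R. and Zhang, A. R. (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann.\ Statist.} 50.

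Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. \emph{SIAM J.\ Matrix Anal.\ Appl.} 14.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann.\ Statist.} 16.

Seddik, M. E. A., Guillaud, M. and Couillet, R. (2024). When random tensors meet random matrices. \emph{Ann.\ Appl.\ Probab.} 34.

Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc.\ Natl.\ Acad.\ Sci.} 116.

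Suzuki, T. (2015). Convergence rate of Bayesian tensor estimator and its minimax optimality. \emph{Proc.\ ICML}.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc.\ COLT}.

Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C. and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

Wen, X., Sun, W. W. and Zhang, Y. (2023). Online tensor inference. arXiv:2312.17111.

Xia, D., Zhang, A. R. and Zhou, Y. (2022). Inference for low-rank tensors---no need to debias. \emph{Ann.\ Statist.} 50.

Xu, K., Chen, E. and Han, Y. (2025). Statistical inference for low-rank tensor models. Preprint.

Zhao, Q., Sur, P. and Cand\`es, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28.

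Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. \emph{J.\ Amer.\ Statist.\ Assoc.} 108, 540--552. arXiv:1203.3209.

Zhou, Y., Wong, R. K. W. and He, K. (2020). CP degeneracy in tensor regression. arXiv:2010.13568.

\emph{A frozen Gaussian comparison for high-dimensional training dynamics} (2026). arXiv:2612.20275.

\emph{A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures} (2026). arXiv:2612.20278.

\endgroup
\end{document}
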